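\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{theoremintro}{Theorem}

\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\bH}{\overline{\mathcal H}}
\newcommand{\SYM}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{^{\top}}

\title{Pseudo-likelihood Estimators for Graphical Models:\\ The Asymptotically Exact Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-likelihood rank $\rho$ of a graph is the number of observations needed for the \textsc{concord} and \textsc{conspace} estimators to exist and be unique almost surely. Roycraft and Rajaratnam placed it between the Gaussian maximum likelihood threshold and the generic completion rank $\ell$. The first of these can be as small as a constant times the square root of the second. We prove that $\rho\geq\ell-O(\ell^{2/5}\log\ell)$ for every graph, so the upper bound is asymptotically exact. For graphs on $p$ vertices the error is also $O(p^{1/3}\log p)$. Some error term is necessary: we exhibit a graph with $\rho\leq\ell-2$. The proof uses an algebra of operators obtained by differentiating the equilibrium stresses of a generic sample.
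\end{abstract}

\section{Introduction}

A sparse inverse covariance matrix can often be estimated from far fewer observations than there are variables. How few depends on the graph and on the estimator. For Gaussian maximum likelihood this question has a large literature \citep{Uhler,BenDavid,GS,BS,BDG}. Pseudo-likelihood methods \citep{Besag,Peng,LH,KOR} relax positive definiteness of the estimate to positivity of its diagonal, and much less is known about the cost of that relaxation in observations.

Fix a graph $\G$ on $p$ vertices. Let $\rho$ be the sample size needed by the \textsc{concord} and \textsc{conspace} estimators, $\gamma$ the sample size needed by the Gaussian \textsc{mle}, $\ell$ the generic completion rank, and $\delta$ the degeneracy. Roycraft and Rajaratnam \citep{RR} proved that
\[
\gamma\leq\rho\leq\ell\leq\delta+1 .
\]
These inequalities do not determine even the order of magnitude of $\rho$, since $\gamma$ can be of order $\sqrt\ell$ \citep{BS}. Our main result determines $\rho$ to first order, uniformly over all graphs.

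\begin{theoremintro}
$\ell-O\big(\min\{\ell^{2/5},p^{1/3}\}\log\ell\big)\leq\rho\leq\ell$.
\end{theoremintro}

The definition of $\rho$ involves sign conditions quantified over real samples, whereas $\ell$ is found by computing the ranks of matrices built from one random sample. The theorem says that the sign conditions affect only a lower order term. Our second result shows that they do have an effect.

\begin{theoremintro}
There is a graph with $\rho\leq\ell-2$.
\end{theoremintro}

Section~\ref{sec:prelim} fixes notation and discusses earlier work. Section~\ref{sec:general} gives a criterion under which the estimators fail on an open set of samples, and Section~\ref{sec:ranks} states the resulting bounds. The proofs are in Appendix~\ref{app:proofs}, and the example is in Appendix~\ref{app:example}.

\section{Preliminaries, Notation, and Earlier Work}\label{sec:prelim}

Let $\G=(V,E)$ with $V=\{1,\dots,p\}$, and let $\chi$ be its chromatic number. We write $e_v$ for the standard basis vectors and $x(v)$ for the $v$th entry of a vector $x$. Given observations $u_1,\dots,u_n\in\R^p$, put $S=\frac1n\sum_i u_iu_i\T$. The \textsc{concord} and \textsc{conspace} objectives are, respectively,
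\[
-2\sum_v\log\Omega_{vv}+\sum_v\Omega_{\cdot v}\T S\,\Omega_{\cdot v},
\qquad
-2\sum_v\log\Omega_{vv}+\sum_v\frac{\Omega_{\cdot v}\T S\,\Omega_{\cdot v}}{\Omega_{vv}} .
\]
Each is minimized over the symmetric matrices with positive diagonal whose off-diagonal entries vanish outside $E$.

\begin{definition}[Pseudo-likelihood rank]
$\rho(\G)$ is the least $n$ such that these objectives have unique minimizers for Lebesgue almost every $(u_1,\dots,u_n)$.
\end{definition}

This is the weak rank of \citep{RR}. The same definition for the Gaussian likelihood gives $\gamma(\G)$, the maximum likelihood threshold.

A \emph{stress} of $\G$ at $(u_1,\dots,u_n)$ is a symmetric matrix $\Omega$ whose off-diagonal entries vanish outside $E$ and which satisfies $\Omega u_i=0$ for all $i$. The objectives enter our arguments only through the following result.

\begin{lemma}[{\citep[Lemma 1]{RR}}]\label{lem:RR}
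Either objective has a unique minimizer if and only if the sample admits no nonzero real stress with nonnegative diagonal.
\end{lemma}

\begin{definition}[Generic completion rank]
$\ell(\G)$ is the least $n$ such that a generic sample of size $n$ admits no nonzero stress.
\end{definition}

This agrees with the usual definition by matrix completion \citep[Proposition 1.2]{BS}. Uhler \citep{Uhler} proved $\gamma\leq\ell$, and Gross and Sullivant \citep{GS} expressed $\ell$ through the generic rigidity matroid. Blekherman and Sinn \citep{BS} showed that $K_{m,m}$ has $\ell=m$ for $m\geq3$, while $\gamma=\Theta(\sqrt m)$. Bernstein et al.\ \citep{BDG} characterized $\gamma$ by positive semidefinite stresses and bounded it below using globally rigid subgraphs; see \citep{Bernstein} for a survey. Their bounds transfer to $\rho$, but $K_{m,m}$ shows that no lower bound on $\gamma$ can approach $\ell$ in general.

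\begin{remark}
The arXiv version of \citep{RR} also states $\kappa^*+1\leq\gamma$, where $\kappa^*$ is the largest connectivity of a subgraph. This bound, due to Ben-David \citep{BenDavid}, concerns the strong ranks, which require success for every sample in general position. It fails for the almost sure ranks: $K_{3,3}$ has $\kappa^*=\ell=3$. The distinction is noted in \citep{BS}.
\end{remark}

Several of our tools come from rigidity theory. The study of generic stresses and their shared kernel through tangent spaces goes back to Connelly \citep{Connelly} and Gortler, Healy and Thurston \citep{GHT}; see also \citep{Garamvolgyi}. The operators of Appendix~\ref{app:algebra} are akin to those used for varieties with degenerate Gauss maps \citep{AG}. Modifying a stress vertex by vertex while allowing the sample to move is in the spirit of the orthogonal representations of Lov\'asz, Saks and Schrijver \citep{LSS}, as used in \citep{CGT}.

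\section{A General Criterion for Failure}\label{sec:general}

It is convenient to let some diagonal entries be constrained to zero. A \emph{pattern} is a pair $\HH=(E,\Lambda)$ with $\Lambda\subseteq V$. Let $\SYM_\HH$ be the space of complex symmetric matrices supported on the edges in $E$ and the diagonal positions in $\Lambda$. A stress of $\HH$ is an element of $\SYM_\HH$ that annihilates the sample.

Fix vectors $w_1,w_2,\ldots\in\R^p$ whose entries are algebraically independent over $\mathbb Q$, and put
\[
\K_n(\HH)=\{\Omega\in\SYM_\HH:\Omega w_1=\dots=\Omega w_n=0\},\qquad f_n(\HH)=\dim\K_n(\HH).
\]
This space has a real basis. The number $f_n$ is nonincreasing in $n$, and it is the minimum dimension of the stress space over all samples of size $n$.

\begin{proposition}\label{prop:main}
Let $\HH$ be a pattern, let $r\geq1$ and $k\geq2$ be integers, and put $d=f_{r-1}(\HH)-f_r(\HH)$. Assume that $r\leq k^{5/2}$ or $2d\leq k^2$. If
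\[
f_{r+2k}(\HH)>11kd,
\]
then every sample in some nonempty open subset of $(\R^p)^r$ admits a nonzero real stress of $\HH$ with nonnegative diagonal.
\end{proposition}

In words, the estimators fail with positive probability whenever the stress space is large compared with the rate at which it shrinks.

The idea is as follows. Suppose a stress $\Psi$ has in its column space a vector $\xi$ that is supported on a vertex $v$ and its neighbours, with $\xi(v)\neq0$. Adding a multiple of $e_v\xi\T+\xi e_v\T$ respects the graph and changes only the $v$th diagonal entry. If $\Psi$ is a suitable derivative of a stress for a larger sample, these changes can be made simultaneously, and the result is a stress for another sample of size $r$. We show that such vectors $\xi$ are available at all but $11kd$ vertices. At those vertices, the hypothesis lets us set the diagonal to zero in advance.

\section{Bounds on the pseudo-likelihood rank}\label{sec:ranks}

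\begin{theorem}[Lower bound]\label{thm:main}
For any graph $\G$, with $k=\lceil\min\{\ell^{2/5},p^{1/3}\}\rceil$,
\[
\ell-1-13k\lceil\log_2\chi\rceil\ \leq\ \rho\ \leq\ \ell .
\]
\end{theorem}

The upper bound is that of \citep{RR}. Since $\chi\leq\delta+1\leq2\ell-1$, we obtain the following.

\begin{corollary}\label{cor:main}
Uniformly over all graphs, $\rho/\ell\to1$ as $\ell\to\infty$, and
$(\frac12-o(1))\,\delta\leq\rho\leq\delta+1$ as $\delta\to\infty$.
\end{corollary}

Consequently, on a family with $\ell\to\infty$, pseudo-likelihood needs asymptotically no more observations than Gaussian likelihood exactly when $\gamma/\ell\to1$.

\begin{theorem}[Strict inequality]\label{thm:example}
The complete multipartite graph $K_{27,15,7,7,7,7}$ has $\rho\leq37$ and $\ell\geq39$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} is informative only for large $\ell$, and we do not claim that its error term is optimal. We have not determined whether $\ell-\rho$ is bounded by an absolute constant. By Theorem~\ref{thm:example}, any such constant is at least $2$.
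\end{remark}

\appendix

\section{Proofs of main results}\label{app:proofs}

\subsection{Derivatives of stresses}

Vector spaces are complex unless stated otherwise, and orthogonality refers to the bilinear form $x\T y$. Let $F_n$ be the field generated over $\mathbb Q$ by the entries of $w_1,\dots,w_n$.

We differentiate using derivations $\partial$ of the field $\C$, applied entrywise. By algebraic independence, the vectors $\partial w_i\in\C^p$ may be prescribed arbitrarily. The same holds for derivations of $\R$ with real prescribed values. Every derivation preserves zero patterns, and
\begin{equation}\label{eq:leibniz}
\Omega y=0\quad\Longrightarrow\quad(\partial\Omega)y=-\Omega\,\partial y .
\end{equation}
Let $J_n(\HH)$ be the common kernel of the matrices in $\K_n(\HH)$. Then $L_n(\HH)=J_n(\HH)^\perp$ is the span of their columns.

\begin{lemma}\label{lem:loads}
For any $\xi_1,\dots,\xi_n\in L_n(\HH)$ there is $\Psi\in\SYM_\HH$ with $\Psi w_i=\xi_i$ for all $i\leq n$. In particular, $\dim L_n(\HH)\leq f_{n-1}(\HH)-f_n(\HH)$.
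\end{lemma}

\begin{proof}
By linearity it suffices to treat $\xi_i=\Omega x_i$ for a single $\Omega\in\K_n(\HH)$. Take $\Psi=\partial\Omega$ with $\partial w_i=-x_i$. For the last claim, take $\xi_1=\dots=\xi_{n-1}=0$. The map $\Psi\mapsto\Psi w_n$ on $\K_{n-1}(\HH)$ then has image containing $L_n(\HH)$, and its kernel is $\K_n(\HH)$.
\end{proof}

Until the end of Appendix~\ref{app:prop}, fix $\HH,r,k$ satisfying the hypotheses of Proposition~\ref{prop:main}. Call a nonadjacent pair $\{u,v\}$ a \emph{new edge} if $e_ue_v\T+e_ve_u\T$ agrees on $w_1,\dots,w_r$ with some matrix in $\SYM_\HH$. Let $\bH$ be $\HH$ with all new edges added. Then every matrix in $\SYM_{\bH}$ agrees on $w_1,\dots,w_r$ with one in $\SYM_\HH$. Put
\[
\K=\K_r(\bH),\quad J=J_r(\bH),\quad L=J^\perp,\quad X=\C^p/J,\quad t=\dim X=\dim L .
\]
Applying Lemma~\ref{lem:loads} to $\bH$, and replacing $\Psi$ by a matrix in $\SYM_\HH$, gives $t\leq d$. Hence
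\begin{equation}\label{eq:cases}
r\leq k^{5/2}\qquad\text{or}\qquad 2t\leq k^2 .
\end{equation}
We write $z_v$ for the class of $e_v$ in $X$ or in a quotient of $X$. Other vectors are not distinguished from their classes. Each $\Omega\in\K$ is regarded also as a linear map $X\to L$.

\subsection{An algebra of operators}\label{app:algebra}

Let $y\in J$. Suppose that $\partial w_i\in J$ for all $i\leq r$. Then \eqref{eq:leibniz} gives $\partial\Omega\in\K$ for every $\Omega\in\K$, and a second use of \eqref{eq:leibniz} gives $\partial y\in J$. So the linear map $\partial\mapsto\partial y\in X$ factors through the surjection $\partial\mapsto(\partial w_i)_{i\leq r}\in X^r$. That is, there are unique operators $T_{i,y}$ on $X$ with
\begin{equation}\label{eq:T}
\partial y=\sum_{i=1}^rT_{i,y}\,\partial w_i\quad\text{in $X$, for every derivation }\partial .
\end{equation}
They depend linearly on $y$, and they are defined over $F_r$ when $y\in F_r^p$. Since $J$ has a basis in $F_r^p$, the unital algebra $\B$ that they generate has a basis defined over $F_r$. For $v\in V$ and $y\in J$ put
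\[
N_{v,y}=\sum_{i=1}^rw_i(v)\,T_{i,y}-y(v)I\ \in\ \B .
\]

\begin{lemma}\label{lem:algebra}
Let $\Omega,\Omega'\in\K$, let $x,x'\in X$, and let $v\in V$.
\begin{enumerate}
\item[(a)] If $\Omega x=\Omega'x'$, then $\Omega bx=\Omega'bx'$ for all $b\in\B$. In particular, the kernel of $\Omega$ in $X$ is a $\B$-submodule.
\item[(b)] $N_{v,y}z_v=0$ for all $y\in J$.
\item[(c)] If $\Omega N_{v,y}x=0$ for all $y\in J$, then $\Omega x$ is supported on $v$ and its neighbours in $\bH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $i\leq r$. Choose $\partial,\partial'$ with $\partial w_i=x$ and $\partial'w_i=x'$, both vanishing on the other $w_j$. Then $\partial\Omega-\partial'\Omega'\in\K$. Applying this matrix to $y\in J$ gives $\Omega T_{i,y}x=\Omega'T_{i,y}x'$. Iterate and take linear combinations.

For (b) and (c), choose $\partial w_i=w_i(v)x$ for $i\leq r$, and put
\[
\xi=\Omega x,\qquad\Psi=\partial\Omega+e_v\xi\T+\xi e_v\T .
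\]
By \eqref{eq:leibniz} and \eqref{eq:T}, we have $\Psi w_i=0$ for $i\leq r$, and $\Psi y=-\Omega N_{v,y}x$ for $y\in J$.

(b) If $x=z_v$, then $\Psi\in\SYM_{\bH}$, so $\Psi\in\K$ and $\Psi J=0$. Thus every $\Omega\in\K$ annihilates $N_{v,y}z_v$, which is therefore zero in $X$.

(c) Here $\Psi J=0$ by hypothesis, so the columns of $\Psi$ lie in $L$. Let $u\neq v$ be nonadjacent to $v$ in $\bH$, and put $\eta=\Psi e_u=(\partial\Omega)e_u+\xi(u)e_v$. Then
\[
e_u\eta\T+\eta e_u\T\ \in\ \SYM_{\bH}+\xi(u)(e_ue_v\T+e_ve_u\T).
\]
The left side sends $w_i$ to $w_i(u)\eta\in L$ for $i\leq r$. By Lemma~\ref{lem:loads} it agrees on $w_1,\dots,w_r$ with a matrix in $\SYM_{\bH}$. If $\xi(u)$ were nonzero, $\{u,v\}$ would be a new edge, a contradiction.
\end{proof}

For $j\geq r$ put $X_j=\C^p/J_j(\bH)$. By Lemma~\ref{lem:algebra}(a), these spaces are successive quotient modules of $X=X_r$.

\begin{lemma}\label{lem:small}
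For some $j\in\{r+1,\dots,r+k\}$, the image $\A$ of $\B$ in $\operatorname{End}(X_j)$ has dimension at most $t/k$. Every element of $\A$ of rank at most $k$ acts as zero on $X_{r+2k}$.
\end{lemma}

\begin{proof}
Choose $j$ in this range with $\dim X_{j-1}-\dim X_j\leq t/k$. The submodule $\B w_j$ of $X_{j-1}$ vanishes in $X_j$, so it has dimension at most $t/k$. It therefore suffices to show that $bw_j=0$ in $X_{j-1}$ implies $bX_j=0$.

Use coordinates on $X_{j-1}$ defined over $F_{j-1}$. Let $\partial$ vanish on $F_{j-1}$, with $\partial w_j=x$ arbitrary. The image of $\B$ in $\operatorname{End}(X_{j-1})$ has a basis over $F_{j-1}$, so it contains $\partial b$. Hence $bx=-(\partial b)w_j\in\B w_j$, and this vanishes in $X_j$.

For the second claim, the elements of $\A$ of rank at most $k$ form a variety defined over $F_j$. Its points over the algebraic closure $\overline{F_j}$ are Zariski dense, so it suffices to treat such a point $b$. The entries of $w_{j+1},\dots,w_{j+k}$ are algebraically independent over $\overline{F_j}$. Hence $bw_{j+1},\dots,bw_{j+k}$ span $bX_j$. All of these vanish in $X_{r+2k}$.
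\end{proof}

\subsection{Counting the exceptional vertices}

\begin{lemma}\label{lem:edges}
At most $4kt$ vertices meet $k$ or more new edges.
\end{lemma}

\begin{proof}
Let $U$ be the set of $v$ with $\dim\K e_v\geq k^2$. For each $v\in U$ choose a subspace $C_v\subseteq\K e_v$ of dimension $k^2$. Consider the $p\times p$ matrices $D$ whose $v$th column lies in $C_v$ for $v\in U$ and is zero otherwise, and the map $D\mapsto(Dw_i)_{i\leq r}\in L^r$.

We always have $D\T J=0$. If $D$ is in the kernel of the map, then $D+D\T\in\K$, and so $DJ=0$. Such a $D$ is determined by its columns at any set of at most $t$ vertices of $U$ whose $z_v$ span $\{z_v:v\in U\}$. Thus $k^2|U|\leq rt+k^2t$. In the first case of \eqref{eq:cases} this gives $|U|\leq(\sqrt k+1)t\leq2kt$. In the second case $U$ is empty.

Likewise, the columns of $\Omega\in\K$ indexed by $V\setminus U$ are determined by a fixed set of at most $t$ of them. So these submatrices form a space of dimension at most $k^2t$. For each new edge, some element of $\K$ is nonzero on that edge and zero on all other new edges. Hence at most $k^2t$ new edges meet $V\setminus U$, and at most $2kt$ vertices outside $U$ meet $k$ or more new edges.
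\end{proof}

Call a vertex $v$ \emph{split} if there is $\epsilon\in\B$ such that, on the module $X_{r+2k}$,
\[
\epsilon z_v=z_v\qquad\text{and}\qquad N_{v,y}\,\epsilon=0\quad\text{for all }y\in J .
\]
If $\B$ were semisimple, Lemma~\ref{lem:algebra}(b) would make every vertex split. The next lemma bounds the effect of the radical. It uses only basic facts about finite dimensional algebras \citep[Chapter I]{ASS}.

\begin{lemma}\label{lem:split}
At most $7kt$ vertices are not split.
\end{lemma}

\begin{proof}
Take $j$ and $\A$ from Lemma~\ref{lem:small}. Put $Y=X_j$ and $\Delta=\dim\A\leq t/k$, and let $R$ be the radical of $\A$. Let $I_v=\{a\in\A:az_v=0\}$. This left ideal contains the images of all the $N_{v,y}$. We first assume $r\leq k^{5/2}$, so that
\begin{equation}\label{eq:budget}
r\Delta/\sqrt k\leq kt .
\end{equation}

\emph{Step 1: removing a set on which $L$ is concentrated.}
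Let $L[U]$ denote the space of vectors of $L$ supported in $U$. Choose $A\subseteq V$ maximizing $k\dim L[A]-|A|$. Comparison with the empty set gives $|A|\leq kt$. For $U\subseteq V\setminus A$, let $L\langle U\rangle$ be the space of restrictions to $U$ of vectors in $L[A\cup U]$. By maximality,
\begin{equation}\label{eq:sparse}
\dim L\langle U\rangle=\dim L[A\cup U]-\dim L[A]\leq|U|/k .
\end{equation}

\emph{Step 2: a bound for every module.}
For a finite dimensional left $\A$-module $M$, put $M_v=\{m\in M:I_vm=0\}$. We claim that
\begin{equation}\label{eq:modules}
\sum_{v\notin A}\dim M_v\leq2r\dim M .
\end{equation}
Consider the map $\bigoplus_{v\notin A}M_v\to M^r$ sending $(m_v)$ to $(\sum_vw_i(v)m_v)_{i\leq r}$. If $(m_v)$ is in its kernel and $y\in J$, then
\[
\sum_vy(v)m_v=\sum_iT_{i,y}\sum_vw_i(v)m_v=0 .
\]
So for every linear functional $\sigma$ on $M$, the vector $(\sigma(m_v))_v$, extended by zero on $A$, lies in $L$.

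Choose a basis $\sigma_1,\sigma_2,\dots$ of $M^*$ whose first $\dim M_v$ members are independent on $M_v$, for every $v$. If $\sigma_1,\dots,\sigma_{a-1}$ vanish on all the $m_v$, then $(\sigma_a(m_v))_v$ is supported on $\{v\notin A:\dim M_v\geq a\}$. Summing \eqref{eq:sparse} over $a$ shows that the kernel has dimension at most $\frac1k\sum_{v\notin A}\dim M_v$. As $k\geq2$, \eqref{eq:modules} follows.

\emph{Step 3: idempotents.}
Write $1=\sum_\alpha\pi_\alpha$ as a sum of orthogonal primitive idempotents of $\A$. Call $\alpha$ \emph{small} if $\dim\A\pi_\alpha\leq\sqrt k$, and \emph{large} otherwise. Let $\pi$ be the sum of the $\pi_\alpha$ with $\alpha$ small.

For a simple module $M$, exactly $\dim M$ indices satisfy $\pi_\alpha M\neq0$, and the corresponding modules $\A\pi_\alpha$ are isomorphic. Each index belongs in this way to exactly one simple module. Call $M$ large if its indices are. The dimensions of the large simple modules then sum to at most $\Delta/\sqrt k$. Let $A'$ be the set of $v\notin A$ with $M_v\neq0$ for some large simple $M$. By \eqref{eq:modules} and \eqref{eq:budget}, $|A'|\leq2kt$.

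If $v\notin A\cup A'$, then $\A\pi z_v=\A z_v$. Indeed, a simple quotient $M$ of $\A z_v/\A\pi z_v$ would be generated by the image of $z_v$. This image lies in $M_v$ and is killed by $\pi$, so $M$ would be large with $M_v\neq0$.

For each $v\notin A$ choose a left ideal $P_v$ that is minimal subject to $P_vz_v=\A z_v$. When $v\notin A'$, choose it inside $\A\pi$. Some element of $P_v$ fixes $z_v$. Its spectral projection $\epsilon_v$ for the eigenvalue $1$ is a polynomial in it without constant term. Thus $\epsilon_v\in P_v$ is an idempotent with $\epsilon_vz_v=z_v$, and $P_v=\A\epsilon_v$. Minimality also puts $I_v\cap P_v$ inside every maximal submodule of $P_v$, so
\begin{equation}\label{eq:radical}
I_v\epsilon_v\subseteq R .
\end{equation}

In particular $\epsilon_vM\subseteq M_v$ for simple $M$. The rank of an idempotent is additive along a composition series. So \eqref{eq:modules} gives $\sum_{v\notin A}\dim\epsilon_vM\leq2r\dim M$ for every $M$. Apply this to the dual of the right module $\A$. With $V_\alpha=\{v\notin A:\pi_\alpha\A\epsilon_v\neq0\}$, we obtain
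\begin{equation}\label{eq:supports}
\sum_\alpha|V_\alpha|\leq\sum_{v\notin A}\dim\A\epsilon_v\leq2r\Delta .
\end{equation}

\emph{Step 4: admissible matrices.}
Choose coordinates on $Y$ in which every $\pi_\alpha$ is diagonal. Let $Z$ be the matrix with columns $z_v$, so that $ZJ=0$. Call a linear map $\zeta:\C^p\to Y$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $\zeta y=\sum_iT_{i,y}\,\zeta w_i$ for all $y\in J$;
\item[(ii)] $\pi_\alpha\zeta e_v=0$ whenever $v\notin A\cup V_\alpha$.
\end{enumerate}
Every derivative $\partial Z$ is admissible. Condition (i) follows from $ZJ=0$ and \eqref{eq:T}, and (ii) holds because it holds for $Z$. Moreover, the values $(\partial Z)w_i=-Z\,\partial w_i$ for $i\leq r$ can be prescribed arbitrarily.

We claim that $\zeta\mapsto(\epsilon_v\zeta e_v)_{v\notin A}$ maps the space of admissible matrices onto $\bigoplus_{v\notin A}\epsilon_vY$. Let $x_v\in\epsilon_vR^aY$ be given for $v\notin A$, where $a\geq0$. Let $\zeta_0$ have these columns, and zero columns on $A$. It satisfies (ii). Let $\zeta_1$ be admissible with $\zeta_1w_i=\zeta_0w_i$ for $i\leq r$. For $y\in J$, \eqref{eq:radical} gives
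\[
(\zeta_1-\zeta_0)y=\sum_{v\notin A}N_{v,y}x_v\in R^{a+1}Y .
\]
Let $q$ be a linear projection of $Y$ onto $R^{a+1}Y$ commuting with every $\pi_\alpha$. Then $\zeta=\zeta_0+q(\zeta_1-\zeta_0)$ satisfies (ii). It agrees with $\zeta_1$ on $J$, which contains $w_1,\dots,w_r$, so it also satisfies (i). Finally $\epsilon_v\zeta e_v-x_v\in\epsilon_vR^{a+1}Y$. Since $R$ is nilpotent, the claim follows by descending induction on $a$.

\emph{Step 5: the count.}
Let $B$ be the set of vertices outside $A\cup A'$ that are not split. For $v\in B$, some $\theta_v=N_{v,y}\epsilon_v$ is nonzero on $X_{r+2k}$. By Lemma~\ref{lem:small} it has rank greater than $k$ on $Y$. Note that
\[
\theta_vz_v=0,\qquad\theta_v=\theta_v\epsilon_v\in\A\pi .
\]
Choose a rational matrix $\Xi:Y\to\C^k$ such that every $\Xi\theta_v$ is surjective. By Step 4, the map
\begin{equation}\label{eq:onto}
\zeta\longmapsto(\Xi\theta_v\zeta e_v)_{v\in B}
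\end{equation}
sends the admissible matrices onto $(\C^k)^B$. We now bound the dimension of its image in a second way.

Choose a basis $(b_\nu)$ of $\A\pi$ with each $b_\nu\in\A\pi_{\alpha(\nu)}$ for a small index $\alpha(\nu)$, and write $\theta_v=\sum_\nu c_{v\nu}b_\nu$. Given an admissible $\zeta$, choose $\partial$ such that $\partial Z$ and $\zeta$ agree on $w_1,\dots,w_r$, and hence on $J$. Put
\[
\Gamma_\nu=\Xi b_\nu\zeta-\partial(\Xi b_\nu Z)=\Xi b_\nu(\zeta-\partial Z)-\Xi(\partial b_\nu)Z .
\]
By the first expression, the columns of $\Gamma_\nu$ outside $A\cup V_{\alpha(\nu)}$ vanish. By the second, $\Gamma_\nu J=0$. So the $k$ rows of $\Gamma_\nu$ lie in $L[A\cup V_{\alpha(\nu)}]$. Differentiating $\sum_\nu c_{v\nu}\Xi b_\nu z_v=0$ gives
\[
\Xi\theta_v\zeta e_v=\sum_\nu c_{v\nu}\Gamma_\nu e_v-\sum_\nu(\partial c_{v\nu})\,\Xi b_\nu z_v\qquad(v\in B).
\]
The first sum is a fixed linear function of the columns of the $\Gamma_\nu$ outside $A$. The second lies in $\Xi\A z_v$. Since \eqref{eq:onto} is onto,
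\begin{equation}\label{eq:count}
k|B|\leq k\sum_\nu\dim L\langle V_{\alpha(\nu)}\rangle+\sum_{v\in B}\dim\A z_v .
\end{equation}
Each small index occurs as $\alpha(\nu)$ at most $\sqrt k$ times, and $\dim\A z_v\leq\dim\A\epsilon_v$. So \eqref{eq:sparse}, \eqref{eq:supports} and \eqref{eq:budget} give
\[
|B|\leq2r\Delta/\sqrt k+2r\Delta/k\leq4kt .
\]
Hence $|A|+|A'|+|B|\leq7kt$.

It remains to treat the case $2t\leq k^2$. Take $A=A'=\emptyset$ and declare every index small. The construction of $\epsilon_v$, Step 4 and the derivation of \eqref{eq:count} are unchanged. Now \eqref{eq:count} gives $k|B|\leq k\Delta t+\Delta|B|$. Since $\Delta\leq t/k\leq k/2$, we get $|B|\leq2\Delta t\leq kt$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:prop}

By Lemmas~\ref{lem:edges} and \ref{lem:split}, all but at most $11kt\leq11kd$ vertices are split and meet fewer than $k$ new edges. Since $f_{r+2k}(\HH)>11kd$, there is a nonzero real $\Omega\in\K_{r+2k}(\HH)$ whose diagonal vanishes at all the exceptional vertices. Put
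\[
\Lambda'=\{v:\Omega_{vv}\neq0\},\qquad\HH'=(E,\Lambda').
\]
If $\Lambda'$ is empty, then $f_r(\HH')>0$ shows that every sample of size $r$ has a nonzero stress with zero diagonal, and we are done. Assume that $\Lambda'$ is nonempty.

Let $v\in\Lambda'$, and let $\epsilon_v\in\B$ witness that $v$ is split. The map $\Omega$ factors through $X_{r+2k}$. So the space $\Omega\epsilon_vX$ contains $\Omega e_v$, and by Lemma~\ref{lem:algebra}(c) its vectors are supported on $v$ and its neighbours in $\bH$.

Let $D_v$ consist of $v$ and its neighbours along new edges, so that $|D_v|\leq k$. Choose $x_1,\dots,x_k\in\R^p$ such that, for every $v\in\Lambda'$, the restrictions to $D_v$ of the vectors $\Omega\epsilon_vx_a$ span the restriction of $\Omega\epsilon_vX$. This is a nonempty Zariski open condition. Then some linear combination $\xi_v$ of the $\Omega\epsilon_vx_a$ agrees with $\Omega e_v/\Omega_{vv}$ on $D_v$. Thus
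\begin{equation}\label{eq:local}
\xi_v(v)=1,\quad\text{and $\xi_v$ is supported on $v$ and its neighbours in $\HH$.}
\end{equation}

Take a derivation of $\R$ with $\partial w_i=0$ for $i\leq r$ and $\partial w_{r+a}=-x_a$ for $1\leq a\leq k$. Then $\Psi=\partial\Omega$ is a real element of $\K_r(\HH')\subseteq\K$, and $\Psi w_{r+a}=\Omega x_a$. Lemma~\ref{lem:algebra}(a) gives
\[
\Psi\epsilon_vw_{r+a}=\Omega\epsilon_vx_a,\qquad\Omega\epsilon_vw_{r+a}=0 .
\]
Hence $\xi_v=\Psi y_v$ for some $y_v\in\ker\Omega$. Taking real parts preserves this and \eqref{eq:local}, so we may assume that $\xi_v$ and $y_v$ are real. By \eqref{eq:leibniz},
\[
y_u\T\Psi y_v=-y_u\T\Omega\,\partial y_v=0\qquad(u,v\in\Lambda').
\]
For $c\in\R$ put $g_c=I+c\sum_{v\in\Lambda'}y_ve_v\T$. It follows that
\[
g_c\T\Psi g_c=\Psi+c\sum_{v\in\Lambda'}(e_v\xi_v\T+\xi_ve_v\T)\ \in\ \SYM_{\HH'} .
\]
The diagonal entry of this matrix at $v\in\Lambda'$ is $\Psi_{vv}+2c$. When $g_c$ is invertible, the matrix is a stress at the sample $(g_c^{-1}w_1,\dots,g_c^{-1}w_r)$.

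At $c=0$, the stress space of $\HH'$ at this sample has the minimum dimension $f_r(\HH')$. So for all but finitely many $c$, the matrix $g_c$ is invertible and the dimension is again minimal. Fix such a $c$, large enough that $\Psi_{vv}+2c>0$ for all $v\in\Lambda'$. Near the corresponding sample, the stress space of $\HH'$ is the kernel of a linear map of constant rank, and so it varies continuously. Every nearby sample therefore has a real stress whose diagonal is positive on $\Lambda'$ and zero elsewhere. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Lemma~\ref{lem:RR}. For the lower bound we may assume $\ell\geq2$, so that $k\geq2$. Take a nonzero stress $\Omega$ of $\G$ at $w_1,\dots,w_{\ell-1}$. Put $\Lambda=\{v:\Omega_{vv}\neq0\}$, $\HH=(E,\Lambda)$ and $f_n=f_n(\HH)$.

The set $\Lambda$ contains an independent set of size at least $|\Lambda|/\chi$, on which $\Omega$ is diagonal and nonsingular. So $\Omega$ has rank at least $|\Lambda|/\chi$. Since $f_{\ell-1}\geq1$, Lemma~\ref{lem:loads} gives
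\[
f_{\ell-2}>|\Lambda|/\chi .
\]
On the other hand $f_\rho\leq|\Lambda|\leq p$. Otherwise every sample of size $\rho$ would have a nonzero stress with zero diagonal, contrary to Lemma~\ref{lem:RR}.

We claim that $f_{a-13k}\geq2f_a$ whenever $a-13k\geq\rho$. Suppose not. The $11k$ differences $f_{r-1}-f_r$ with $a-13k<r\leq a-2k$ sum to $f_{a-13k}-f_{a-2k}<f_a$. So one of them, $d=f_{r-1}-f_r$, satisfies
\[
11kd<f_a\leq f_{r+2k}.
\]
If $k\geq\ell^{2/5}$, then $r\leq k^{5/2}$, because $f_r>0$ forces $r<\ell$. If $k\geq p^{1/3}$, then $d<p/(11k)\leq k^2/2$. In either case Proposition~\ref{prop:main} applies. A stress for a sample is a stress for each subsample, so Lemma~\ref{lem:RR} gives $\rho>r$. This contradicts $r>a-13k\geq\rho$, and the claim follows.

Put $m=\lceil\log_2\chi\rceil$. If $\ell-2-13km\geq\rho$, then $m$ applications of the claim give $f_\rho\geq2^mf_{\ell-2}>|\Lambda|$, which is impossible. Hence $\rho\geq\ell-1-13km$.
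\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A subgraph with $p'$ vertices and $e'$ edges has no nonzero stress at a generic sample of size $\ell$. Counting unknowns and equations gives $p'+e'\leq\ell p'$. So every subgraph has average degree at most $2\ell-2$, and $\chi\leq\delta+1\leq2\ell-1$. Both claims now follow from Theorem~\ref{thm:main} and the bound $\ell\leq\delta+1$ \citep{GS,RR}.
\end{proof}

\section{A graph on which the two ranks differ}\label{app:example}

The stresses below are built from linear dependencies among the columns of the sample, as in Bolker and Roth's analysis of complete bipartite graphs \citep{BR}. In this appendix all spaces are real.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Call the parts $P,P',C_1,\dots,C_4$, where $|P|=27$, $|P'|=15$ and $|C_i|=7$. Put $C=\bigcup_iC_i$. Let $W\subseteq\R^{70}$ be the span of a generic sample of size $n\in\{37,38\}$. Let $N$ and $N'$ be the spaces of vectors in $W^\perp$ that vanish on $P$ and on $P'$, respectively. Then
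\[
\dim N=43-n,\qquad\dim N'=55-n,\qquad N\cap N'=0 .
\]

Let $n=38$. The matrices $\xi\eta\T+\eta\xi\T$ with $\xi\in N$ and $\eta\in N'$ span a space of dimension $5\cdot17=85$. They annihilate $W$ and vanish on $P\times P$ and $P'\times P'$. The nonedges inside the $C_i$ impose only $4\binom72=84$ conditions. So a nonzero stress exists, and $\ell\geq39$.

Now let $n=37$, and let $\Omega$ be a stress with nonnegative diagonal. We show that $\Omega=0$.

The vectors of $W$ vanishing on $C$ form a generic $9$-dimensional subspace of $\R^{P\cup P'}$. For such a vector $w=w_P+w_{P'}$, the equation $(w_P-w_{P'})\T\Omega w=0$ reads
\[
\sum_{v\in P}\Omega_{vv}w(v)^2=\sum_{v\in P'}\Omega_{vv}w(v)^2 .
\]
The squares of $42$ generic linear forms in $9$ variables are linearly independent, since $42\leq\binom{10}2$. So $\Omega$ vanishes on $P\times P$ and $P'\times P'$.

As a bilinear form on $\R^{70}/W$, the matrix $\Omega$ thus vanishes on the image of $\R^P$ and on the image of $\R^{P'}$. These two subspaces together span $\R^{70}/W$, and their annihilators are $N$ and $N'$. Therefore
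\[
\Omega=U\T\zeta+\zeta\T U,
\]
where the six rows of $U$ form a basis of $N$ and the rows of $\zeta$ lie in $N'$.

Let the ten rows of $Q$ form a basis of the space of vectors in $W$ vanishing on $P$. Write $U_i,Q_i,\zeta_i$ for the blocks of columns indexed by $C_i$. We may take the blocks $U_i,Q_i$ to be jointly generic. To see this, prescribe generic values for them. Choose $U$ of rank $6$ on $P'$, and solve $UQ\T=0$ for the columns of $Q$ on $P'$. Then let $W$ be the graph of a surjection from $\ker U\subseteq\R^{P'\cup C}$ to $\R^P$ whose kernel is the row space of $Q$. This $W$ gives rise to the prescribed blocks.

In particular, $U_i$ has rank $6$, and its kernel is spanned by a vector $\mu$ with no zero entry. The $C_i\times C_i$ block of $\Omega$ is $U_i\T\zeta_i+\zeta_i\T U_i$. It is diagonal and nonnegative, and its quadratic form vanishes at $\mu$. So the block is zero. Applying it to $\mu$ gives $\zeta_i\mu=0$, and hence $\zeta_i=g_iU_i$ with $g_i$ a skew-symmetric $6\times6$ matrix. Since $\zeta$ vanishes on $P'$ and $Q$ vanishes on $P$, the equation $\zeta Q\T=0$ becomes
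\[
\sum_{i=1}^4g_ih_i=0,
\]
where the $h_i=U_iQ_i\T$ are generic $6\times10$ matrices.

This system forces all the $g_i$ to vanish. It suffices to check this for one choice of the $h_i$. Let $E_0$ and $E_1$ consist of the first five and the last five columns of $I_6$, and take
\[
h_1=(E_0\ \ 0),\quad h_2=(E_1\ \ 0),\quad h_3=(0\ \ E_0),\quad h_4=(0\ \ E_1).
\]
Then $(g_1)_{ab}=-(g_2)_{a,b+1}$ for $b\leq5$. Skew-symmetry gives $(g_2)_{a,b+1}=(g_2)_{a+1,b}$ for $a,b\leq5$. So $g_2$ is a Hankel matrix, hence symmetric, hence zero. The first five columns of $g_1$ then vanish, so $g_1=0$. The same argument gives $g_3=g_4=0$.

Thus the rows of $\zeta$ are vectors of $W^\perp$ supported on $P$. As $|P|\leq37$, they are zero. So $\Omega=0$, and Lemma~\ref{lem:RR} gives $\rho\leq37$.
\end{proof}

\end{document}
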